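\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\BD}{\mathsf{BD}}
\newcommand{\LBD}{\mathcal{L}_\BD}
\newcommand{\Lcirc}{\mathcal{L}_\circ}
\newcommand{\T}{\mathbf{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\four}{\mathbf{4}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tot}{\mathsf{tot}}
\newcommand{\glut}{\mathsf{glut}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\NExp}{\mathsf{NExpTime}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\Pp}{\mathsf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
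\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\title{Paraconsistent Abduction with Non-Atomic Reliability Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study abduction in Belnap--Dunn logic when an explanation may assert that the information about a compound formula $\phi$ is reliable ($\circ\phi$) or unreliable ($\bullet\phi$). Bienvenu, Inoue, and Kozhemiachenko placed the main reasoning tasks in the polynomial hierarchy when $\phi$ is a variable, and asked about the non-atomic case. We first admit all \emph{flat} hypotheses over the variables of the problem, i.e., those in which $\circ$ is not nested. Deciding whether a hypothesis occurs in a minimal flat explanation is $\NExp$-complete, and recognising such an explanation is $\Pi^\Pp_2$-complete, for both entailment-minimality and theory-minimality. Unconditionally, there are problems of size $O(n^3)$ all of whose entailment-minimal flat explanations have formula size $2^{\Omega(n)}$, and problems of size $O(n)$ with at least $2^{2^{n-2}}$ inequivalent minimal flat explanations. Finally, we show that allowing one more level of nesting restores minimal explanations of polynomial size and returns relevance to the polynomial hierarchy.
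\end{abstract}

\section{Introduction}
Given a theory $\Gamma$ and an observation $\chi$, abduction looks for an assumption that is consistent with $\Gamma$ and, together with it, entails $\chi$. One usually wants the assumption to be as weak as possible. What this costs depends on the language of assumptions. In classical logic, if explanations are conjunctions of literals, the central tasks are complete for the second level of the polynomial hierarchy \citep{EG}. If they are arbitrary formulas, the weakest candidate is simply $\bigwedge\Gamma\rightarrow\chi$.

\paragraph{Abduction with Reliability Hypotheses}
To explain observations from contradictory theories, \citet{BIK} work in the four-valued logic $\BD$ of \citet{Dunn} and \citet{Belnap}. One of their two languages of explanations has literals $\circ\phi$ and $\bullet\phi$, which say that $\phi$ has, or does not have, a classical value. They study \emph{atomic} terms, where $\phi$ is a variable. For these, all the tasks they consider lie in the polynomial hierarchy, and there is a polynomial translation into classical abduction that preserves theory-minimal solutions. They also point out that non-atomic terms give weaker explanations, and their final section asks for the computational properties of such terms. The following is a variant of one of their examples.

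\begin{example}\label{ex:pump}
Either a pump is both powered and primed, or the reserve tank is in use. A monitor denies that the pump is both powered and primed. Thus $\Gamma=\{(p\wedge q)\vee r,\neg(p\wedge q)\}$. In $\BD$, $r$ does not follow, as the information about the pump may be contradictory. We can explain $r$ by $\circ p\wedge\circ q$. It is enough, however, to assume $\circ(p\wedge q)$. This is strictly weaker: if the pump is reliably known to be unpowered, it tolerates conflicting reports about priming.
\end{example}

The hypothesis $\circ(p\wedge q)$ is \emph{flat}: the formula under $\circ$ belongs to the language of the theory. Flat hypotheses are the natural next step after atomic ones, since they can be read without making sense of the reliability of a reliability statement.

\paragraph{Related Work}
The later study of abduction in \L{}ukasiewicz logic by \citet{IK} also uses hypotheses about single variables. Exponentially large hypotheses and $\NExp$-hardness are known in description logics \citep{Koopmann}, whereas our setting is propositional. \citet[Theorem~3.3]{Prenosil} characterises the functions definable in $\BD$ and several expansions in terms of the information order and conflation. We use the same two tools, and his way of comparing non-classical values through $p\wedge q$ and $p\vee q$. Our subject, conjunctions of unnested literals and their size, is different. Extracting a monotone Boolean formula from a three-valued evaluation, as we do at the end of Section~\ref{sec:size}, is the idea behind the lower bounds for hazard-free circuits of \citet{Hazard}. To our knowledge, no complexity or size bounds were known for abduction with non-atomic reliability hypotheses.

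\paragraph{Contributions}
We show that the results for atomic terms do not extend to flat terms. Throughout, every literal of the chosen class over the variables of the problem is available as a hypothesis, and minimality is relative to that class. Our main result is that relevance to minimal flat solutions is $\NExp$-complete, even for an atomic hypothesis $\circ z$. We also prove an exponential lower bound on the size of \emph{every} entailment-minimal flat solution of an explicit family of problems, and a doubly exponential lower bound on the number of minimal flat solutions of another. The latter rules out a polynomial translation into classical abduction that preserves these solutions. In contrast, terms of nesting depth two have none of this blow-up. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
&atomic&flat&depth $\geq2$\\\midrule
Recognition, $\models_\BD$-minimal&in $\DP$&$\Pi^\Pp_2$-complete&in $\Pi^\Pp_2$\\[.2em]
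Recognition, theory-minimal&in $\Pi^\Pp_2$&$\Pi^\Pp_2$-complete&in $\Pi^\Pp_2$\\[.2em]
Relevance, $\models_\BD$-minimal&in $\Sigma^\Pp_2$&$\NExp$-complete&in $\Sigma^\Pp_3$\\[.2em]
Relevance, theory-minimal&in $\Sigma^\Pp_3$&$\NExp$-complete&in $\Sigma^\Pp_3$\\[.2em]
Number of inequivalent minimal solutions&$2^{O(n)}$&$2^{2^{\Theta(n)}}$&$2^{O(n)}$\\[.2em]
Size of a shortest $\models_\BD$-minimal solution&$O(n)$&$2^{\Omega(s^{1/3})}$&$O(ns)$
\end{tabular}
\caption{Worst-case bounds for problems of size $s$ with $n$ variables. Theory-minimal solutions are counted modulo the theory. The complexity bounds for atomic terms are from \citet{BIK}.}
\label{tab}
\end{table}

\paragraph{Plan of the Paper}
Section~\ref{sec:BD} recalls the logic. Section~\ref{sec:abduction} defines the abduction problems and determines what flat terms can express. Section~\ref{sec:size} treats the number and size of minimal flat solutions, and Section~\ref{sec:complexity} their complexity. Section~\ref{sec:nested} deals with nested terms, and Section~\ref{sec:conclusion} lists what remains open.

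\section{$\BD$ and its Expansion with $\circ$}\label{sec:BD}
\begin{definition}
Formulas of $\Lcirc$ are built from variables with $\neg,\wedge,\vee,\circ$. We write $\LBD$ for the $\circ$-free fragment and $\bullet\phi$ for ${\neg\circ}\phi$. A \emph{valuation} maps variables to $\four=\{\T,\B,\N,\F\}$. The connectives $\wedge$ and $\vee$ are the meet and join of the lattice with bottom $\F$, top $\T$, and incomparable $\B$ and $\N$. Negation exchanges $\T$ and $\F$ and fixes $\B$ and $\N$. The values $\T$ and $\F$ are \emph{classical}. The value of $\circ\phi$ is $\T$ if that of $\phi$ is classical, and $\F$ otherwise.

A formula $\phi$ is \emph{true} at $v$, written $v\models\phi$, if $v(\phi)\in\{\T,\B\}$. We write $\sem\phi$ and $\sem\Gamma$ for the sets of valuations at which $\phi$, respectively all of $\Gamma$, is true, and $\Gamma\models_\BD\phi$ for $\sem\Gamma\subseteq\sem\phi$.
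\end{definition}

\begin{convention}
Valuations are defined on a finite set $X$ of variables. We write $v[p\mapsto a]$ for $v$ with the value of $p$ changed to $a$, and $v_\B$, $v_\N$ for the valuations that are constantly $\B$ and $\N$. The \emph{size} of a formula is the number of occurrences of variables and connectives in it. We put
\[
\hat\phi=\phi\wedge\neg\phi,\qquad\tot(Z)=\bigwedge_{p\in Z}(p\vee\neg p),\qquad\glut(Z)=\bigvee_{p\in Z}\hat p.
\]
These are true iff, respectively, $\phi$ has value $\B$, no variable of $Z$ has value $\N$, and some variable of $Z$ has value $\B$.
\end{convention}

The \emph{information order} $\sq$ on $\four$ has bottom $\N$, top $\B$, and incomparable $\T$ and $\F$. \emph{Conflation} $\partial$ exchanges $\B$ and $\N$ and fixes $\T$ and $\F$, so it reverses $\sq$. Both extend pointwise to valuations, and $S^\partial=\{s^\partial\mid s\in S\}$. The words `above', `below', and `between' always refer to $\sq$ and are not strict.

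A valuation is \emph{$\N$-free} (\emph{$\B$-free}) if it never takes that value. It is \emph{classical} if it is both and \emph{mixed} if it is neither. The set of classical valuations is $\C$. Two $\B$-free valuations \emph{clash} if some variable is $\T$ in one and $\F$ in the other. The following facts are standard, and we use them without further reference.

\begin{proposition}~
\begin{enumerate}
\item If $\phi\in\LBD$ and $v\sq w$, then $v(\phi)\sq w(\phi)$. If $\phi\in\Lcirc$, then $v^\partial(\phi)=v(\phi)^\partial$. Hence $v\models\bullet\phi$ iff $\phi$ is true at exactly one of $v$, $v^\partial$.
\item The sets $\sem\phi$ with $\phi\in\LBD$ are exactly the up-sets that contain $v_\B$ and omit $v_\N$.
\item $v$ is $\N$-free iff $v^\partial\sq v$ iff $v$ is above a classical valuation. The dual holds for $\B$-free valuations.
\item For $\B$-free $s$ and $t$, we have $s\sq t^\partial$ iff they do not clash. If so, and $t(p)=\N$, then $s\sq s[p\mapsto\B]\sq t^\partial$.
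\end{enumerate}
\end{proposition}
\begin{proof}
Statement 1 is an induction on $\phi$. For Statement 2, each $\phi\in\LBD$ has value $\B$ at $v_\B$ and $\N$ at $v_\N$. Conversely, $v\sq w$ iff $w$ satisfies all literals $p,\neg p$ true at $v$, so an up-set of the stated kind is defined by a disjunction of conjunctions of such literals. Statements 3 and 4 are checked one variable at a time.
\end{proof}

\section{Abduction with Non-Atomic Terms}\label{sec:abduction}
\subsection{Problems and Solutions}
We use the definitions of \citet{BIK} with an unrestricted set of hypotheses, and make the class of terms a parameter.

\begin{definition}[Terms]
A \emph{literal} is a \emph{propositional literal} $p$ or $\neg p$, or a formula $\circ\phi$ or $\bullet\phi$ with $\phi\in\Lcirc$. A \emph{term} is a conjunction of literals, the empty conjunction being true everywhere. Its \emph{depth} is the maximal nesting of $\circ$. A term is \emph{flat} if its depth is at most $1$, and \emph{atomic} if $\circ$ is applied only to variables.
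\end{definition}

\begin{definition}[Problems and solutions]
An \emph{abduction problem} is a pair $\langle\Gamma,\chi\rangle$, where $\Gamma\subseteq\LBD$ is finite and non-empty, $\chi\in\LBD$, and $\Gamma\not\models_\BD\chi$. Let $X$ be its set of variables, and fix a class of terms over $X$.
\begin{itemize}
\item A \emph{solution} is a term $\tau$ of the class with $\Gamma,\tau\models_\BD\chi$ and $\sem\Gamma\cap\sem\tau\neq\varnothing$. It is \emph{proper} if $\tau\not\models_\BD\chi$.
\item A proper solution $\tau$ is \emph{$\models_\BD$-minimal} (entailment-minimal) if there is no proper solution $\sigma$ with $\sem\tau\subsetneq\sem\sigma$.
\item A proper solution $\tau$ is \emph{theory-minimal} if there is no proper solution $\sigma$ with $\sem\Gamma\cap\sem\tau\subsetneq\sem\Gamma\cap\sem\sigma$.
\item A literal is \emph{relevant} for a notion of minimality if it is a conjunct of some minimal solution.
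\end{itemize}
\end{definition}

A literal of the class is relevant iff some minimal solution entails it, since it can then be added as a conjunct. So relevance does not depend on how solutions are written.

\begin{convention}
A \emph{countermodel} is a member of $\sem\Gamma\setminus\sem\chi$. A set of valuations is \emph{safe} if it contains no countermodel, and \emph{definable} if it is $\sem\tau$ for a flat term $\tau$.
\end{convention}

Thus a definable set gives a proper flat solution iff it is safe, meets $\sem\Gamma$, and is not included in $\sem\chi$. Finding some such set is never a difficulty.

\begin{proposition}\label{prop:exists}
Every abduction problem has a proper flat solution.
\end{proposition}
\begin{proof}
The term $\bigwedge_{p,q\in X}\bullet(p\wedge q)$ is true exactly at $v_\B$ and $v_\N$, because $\B\wedge\N=\F$. The first satisfies $\Gamma$ and $\chi$. The second satisfies neither.
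\end{proof}

In particular, the parenthetical remark in Example~3 of \citet{BIK}, that no $\Lcirc$-formula solves $\langle\{p\vee\neg p\vee q\},q\rangle$, does not hold for non-atomic terms. As there are finitely many sets of valuations, minimal solutions of both kinds always exist.

\subsection{What Flat Terms Can Define}
\begin{definition}
For a set $S$ of valuations, $\hull S$ consists of all $w$ such that $a\sq w\sq a'$ for some $a,a'\in S\cup S^\partial\cup\C$. We call $S$ a \emph{hull} if $S=\hull S$. For $S\neq\varnothing$, $m_S$ is the meet of $S$ with respect to $\sq$.
\end{definition}

Hulls are the order-convex sets that include $\C$ and are closed under $\partial$, and $\hull S$ is the least hull including $S$. We write $\hull w$ for $\hull{\{w\}}$. If $w$ is mixed, then $\hull w=\C\cup\{w,w^\partial\}$. If $w$ is $\N$-free, then $\hull w=\C\cup\{u\mid w^\partial\sq u\sq w\}$.

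\begin{theorem}\label{thm:closure}
Let $S\neq\varnothing$. The least definable set including $S$ exists. It is the set $\cl(S)$ of all $w$ such that
\[
\text{\rm(i) }m_S\sq w,\qquad\text{\rm(ii) }w\in\hull S,\qquad\text{\rm(iii) }S\cap\hull w\neq\varnothing.
\]
More precisely, \textup{(i)}, \textup{(ii)}, and \textup{(iii)} hold iff $w$ satisfies, respectively, all propositional literals, all flat literals $\circ\phi$, and all flat literals $\bullet\phi$ that are true throughout $S$.
\end{theorem}
\begin{proof}
There are finitely many literals up to equivalence, so it suffices to prove the last sentence. For (i) it is immediate.

Consider (ii). For $\phi\in\LBD$, the set $\sem{\circ\phi}$ includes $\C$ and is closed under $\partial$. It is convex because a value between two classical values is classical. So it is a hull, and if it includes $S$, it includes $\hull S$. Conversely, let $w\notin\hull S$ and $G=S\cup S^\partial\cup\C$. Replacing $w$ by $w^\partial$ if necessary, we may assume that $w$ is below no member of $G$. Then $w$ is not $\B$-free, so $w\not\sq w^\partial$. Choose $\phi\in\LBD$ with $\sem\phi=\{u\mid w\sq u\}$. It is true at $w$, but not at $w^\partial$ nor at any member of $G$. Hence $\circ\phi$ is true throughout $S$ and not at $w$.

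Consider (iii). If $s\in S\cap\hull w$, then every flat $\circ\phi$ true at $w$ is true at $s$. So every flat $\bullet\phi$ true at $s$ is true at $w$. Conversely, let $S\cap\hull w=\varnothing$; in particular, $S\cap\C=\varnothing$. Order the variables, and let $U_0$ consist of the non-classical valuations whose first non-classical value is $\B$. This is an up-set containing exactly one of $s,s^\partial$ for each $s\notin\C$. Let $A$ be the up-set generated by $w$ and $w^\partial$. Then $A^\partial$ is a down-set, so
\[
U=A\cup(U_0\setminus A^\partial)
\]
is an up-set. Let $s\in S$. As $A\cap A^\partial\subseteq\hull w$, we have $s\notin A\cap A^\partial$. If $s\in A$, then $s^\partial\in A^\partial\setminus A$, so $U$ contains $s$ and not $s^\partial$. The case $s\in A^\partial$ is symmetric. Otherwise $U$ agrees with $U_0$ on $s$ and $s^\partial$. In every case, $U$ contains exactly one of $s,s^\partial$. Thus $U$ is non-empty and proper, and $U=\sem\phi$ for some $\phi\in\LBD$. Now $\bullet\phi$ is true throughout $S$. It is not true at $w$, since $w,w^\partial\in U$.
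\end{proof}

\begin{corollary}\label{cor:hull}~
\begin{enumerate}
\item Hulls are exactly the sets defined by conjunctions of flat literals $\circ\phi$. Every definable set including $\C$ is a hull.
\item If $S$ is a hull and $w$ is incomparable with all its members, then $S\cup\{w,w^\partial\}$ is a hull.
\item If $G\supseteq\C$ consists of $\B$-free valuations, then $w\in\hull G$ iff $s\sq w\sq t^\partial$ for some $s,t\in G$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement 1 follows from Theorem~\ref{thm:closure}, as (i) and (iii) are vacuous when $\C\subseteq S$. In Statement 2, $w$ is mixed, so it is also incomparable with $w^\partial$. Statement 3 holds because $s\sq s^\partial$ for $s\in G$.
\end{proof}

The next lemma restates minimality in terms of sets. It is immediate from the definitions and Theorem~\ref{thm:closure}.

\begin{lemma}\label{lem:min}
Let $\tau$ be a proper flat solution and $S=\sem\tau$.
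\begin{enumerate}
\item $\tau$ is not $\models_\BD$-minimal iff $\cl(S\cup\{w\})$ is safe for some $w\notin S$.
\item $\tau$ is not theory-minimal iff $\cl((S\cap\sem\Gamma)\cup\{w,w'\})$ is safe for some $w\in\sem\Gamma\setminus S$ and $w'\notin\sem\chi$.
\item If a safe definable superset of $S$ contains a model of $\Gamma$ outside $S$, then $\tau$ is minimal in neither sense.
\item If every safe definable superset of $S\cap\sem\Gamma$ is included in $S$, then $\tau$ is minimal in both senses.
\end{enumerate}
\end{lemma}

\section{Number and Size of Minimal Flat Solutions}\label{sec:size}
\subsection{Doubly Exponentially Many Solutions}
Our first example asks why the available information is complete, given that it is complete or contradictory.

\begin{theorem}\label{thm:number}
Let $|X|=n\geq2$. The problem $\langle\{\tot(X)\vee\glut(X)\},\tot(X)\rangle$ has at least $2^{2^{n-2}}$ flat solutions that are minimal in both senses and pairwise inequivalent modulo the theory.
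\end{theorem}
\begin{proof}
The countermodels are the mixed valuations. View $\C$ as the vertex set of the $n$-cube, and a $\B$-free valuation with exactly one $\N$ as the edge joining the two vertices above it. Let $M$ be a perfect matching of the cube. Two members of $M\cup\C$ that do not clash lie within one edge of $M$. By Corollary~\ref{cor:hull}(3), $\hull M=\C\cup M\cup M^\partial$. This set is safe and definable. Its members in $\C\cup M^\partial$ satisfy the theory, and those in $M$ falsify the observation. So it gives a proper solution.

Let $S\supseteq\C\cup M^\partial$ be safe and definable. Then $S$ is a hull and includes $M$. Suppose that $t\in S\setminus\hull M$. As $t$ is not mixed, we may assume that it is $\B$-free. Take a vertex above $t$ and the edge $s\in M$ at that vertex, with $s(p)=\N$. Since $t\neq s$ and $t\notin\C$, we have $t(q)=\N$ for some $q\neq p$. The valuation $s[q\mapsto\B]$ is mixed and lies between $s$ and $t^\partial$, contradicting safety. So Lemma~\ref{lem:min}(4) applies.

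Different matchings give different sets $\C\cup M^\partial$ of models of the theory. Finally, the cube splits into $2^{n-2}$ disjoint squares, each of which has two perfect matchings.
\end{proof}

A classical abduction problem with $k$ hypotheses has at most $2^k$ inequivalent solutions. Any classical problem that represents the solutions in Theorem~\ref{thm:number} by distinct solutions of its own therefore needs at least $2^{n-2}$ hypotheses. Hence the translation of \citet[Section~6]{BIK} has no polynomial analogue for flat terms.

\subsection{Exponentially Long Solutions}
By counting, most of the solutions above are exponentially long. We now give problems for which all $\models_\BD$-minimal solutions are. We use the theorem of \citet{RW} that every monotone Boolean formula deciding whether a subgraph of $K_{n,n}$ has a perfect matching has size $2^{\Omega(n)}$.

\begin{theorem}\label{thm:size}
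For each $n\geq2$, there is an abduction problem of size $O(n^3)$ that has a proper atomic solution with two literals, but all of whose $\models_\BD$-minimal flat solutions have size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Take variables $p_\epsilon,q_\epsilon$ for each edge $\epsilon=ij$ of $K_{n,n}$. Write $\epsilon\sim\epsilon'$ if the edges are distinct and share an endpoint. Let
\[
\Gamma=\Big\{\tot(X),\ \bigwedge_i\bigvee_j\hat p_{ij},\ \bigwedge_{\epsilon\sim\epsilon'}(\hat q_\epsilon\vee\hat q_{\epsilon'})\Big\},\qquad
\chi=\bigvee_{\epsilon\sim\epsilon'}(\hat p_\epsilon\wedge\hat p_{\epsilon'})\vee\bigvee_i\bigwedge_j\hat q_{ij}.
\]
Put $P(v)=\{\epsilon\mid v(p_\epsilon)=\B\}$ and $Q(v)=\{\epsilon\mid v(q_\epsilon)\neq\B\}$. As $v$ goes up, $P(v)$ grows and $Q(v)$ shrinks. The countermodels are the $\N$-free $v$ for which $P(v)$ and $Q(v)$ are both perfect matchings. The term $\bullet p_{11}\wedge\bullet p_{12}$ is a proper solution: with $\tot(X)$ it entails $\chi$, and it is true at $v_\B$ and $v_\N$.

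Let $\tau$ be a $\models_\BD$-minimal flat solution and $S=\sem\tau$. Conditions (i)--(iii) are those of Theorem~\ref{thm:closure}.

\smallskip\noindent
\emph{Step 1: no countermodel satisfies both \textup{(ii)} and \textup{(iii)} for $S$.}
Suppose that $b$ does. By (iii), some $s\in S$ is below $b$ or classical. If $s\sq b$, then (i) holds too and $b\in S$, which is impossible. So $s$ is classical. By (ii), and as $b$ takes the value $\B$, there is $a\in S\cup S^\partial$ with $b\sq a$. Since $a$ is $\N$-free, $a^\partial\sq a$, and therefore $m_S\sq a$.

Obtain $b'$ from $b$ by changing the value of $r$ to $s(r)$ for every variable $r$ such that $b(r)$ is classical and $a(r)=\B$. Then $b'$ is still a countermodel. It satisfies (i), as $b'(r)\in\{a(r),s(r)\}$ for all $r$. It satisfies (ii), as it is $\N$-free and below $a$. It satisfies (iii), as $s\in\C$. So $b'\in S$, a contradiction.

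\smallskip\noindent
\emph{Step 2: $S$ contains every non-classical $\N$-free $v$ that is incomparable with all countermodels.}
Suppose that $\cl(S\cup\{v\})$ contains a countermodel $b$. Since $v\notin\hull b$, condition (iii) holds for $b$ and $S$. Moreover, $b$ is above a classical valuation and below neither $v$ nor $v^\partial$, because $v^\partial\sq v$. So (ii) holds for $b$ and $S$ as well, contrary to Step 1. Thus $\cl(S\cup\{v\})$ is safe, and $v\in S$ by minimality.

\smallskip\noindent
\emph{Step 3: $S$ encodes the matching problem.}
For graphs $G,G'\subseteq K_{n,n}$, let $v_{G,G'}$ be the $\{\T,\B\}$-valued valuation with $P(v_{G,G'})=G$ and $Q(v_{G,G'})=G'$. Put $u_G=v_{G,\varnothing}$ and $d_G=v_{\varnothing,G}$. If $G$ has no perfect matching, then $u_G$ and $d_G$ are non-classical and incomparable with all countermodels. By Step 2, both belong to $S$.

Suppose that $u_G,d_{G'}\in S$, where $G$ and $G'$ contain perfect matchings $M$ and $M'$. The countermodel $b=v_{M,M'}$ satisfies $d_{G'}\sq b\sq u_G$, which gives (ii). Also $b^\partial\sq d_{G'}^\partial\sq d_{G'}\sq b$, which gives (iii). This contradicts Step 1. Hence one of the following holds:
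\begin{enumerate}
\item[(a)] for all $G$, $u_G\notin S$ iff $G$ has a perfect matching;
\item[(b)] for all $G$, $d_G\notin S$ iff $G$ has a perfect matching.
\end{enumerate}

\noindent
\emph{Step 4: extracting a monotone formula.}
At a $\{\T,\B\}$-valued valuation, no $\phi\in\LBD$ has value $\N$. So $\bullet\phi$ is true iff $\hat\phi$ is, and $\circ\phi$ is true iff $\hat\phi$ is not. Let $\alpha$ be the conjunction of the propositional conjuncts of $\tau$ and of $\hat\phi$ for its conjuncts $\bullet\phi$. Let $\beta$ be the disjunction of $\hat\phi$ for its conjuncts $\circ\phi$. At such valuations, $\tau$ is true iff $\alpha$ is true and $\beta$ is not.

Put $\alpha$ and $\beta$ in negation normal form. A literal $r$ is always true, and $\neg r$ is true iff $v(r)=\B$. So $\alpha$ and $\beta$ become monotone Boolean formulas, with constants, in the indicators of $v(r)=\B$. Their size is linear in that of $\tau$.

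We have $u_\varnothing=d_\varnothing\in S$ and $d_G\sq u_\varnothing\sq u_G$. Thus $\alpha$ is true at every $u_G$, and $\beta$ is true at no $d_G$. In case (a), setting the indicators of all $q_\epsilon$ to $1$ in $\beta$ gives a monotone formula for perfect matching. In case (b), set the indicators of all $p_\epsilon$ to $0$ in $\alpha$ and take the De Morgan dual. Since $d_G(q_\epsilon)=\B$ iff $\epsilon\notin G$, this is again a monotone formula for perfect matching. In both cases, $\tau$ has size $2^{\Omega(n)}$.
\end{proof}

\section{Complexity of Flat Abduction}\label{sec:complexity}
\subsection{Solution Recognition}
\begin{theorem}\label{thm:recognition}
Given an abduction problem and a flat term $\tau$, deciding whether $\tau$ is a $\models_\BD$-minimal flat solution is $\Pi^\Pp_2$-complete. The same holds for theory-minimality.
\end{theorem}
\begin{proof}
Being a proper solution is a $\DP$ condition. If membership in $S$ is decidable in polynomial time, then `$\cl(S)$ is not safe' is in $\NP$. Indeed, we guess a countermodel $b$, a member of $S$ falsifying each propositional literal that $b$ falsifies, two witnesses for (ii), and one for (iii). Membership in $\Pi^\Pp_2$ now follows from Lemma~\ref{lem:min}(1,2).

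For hardness, take a quantified Boolean formula $\forall\vec x\,\exists\vec y\,\varphi$ with $\vec y$ non-empty and $\varphi\in\LBD$. Let $X$ consist of $\vec x$, $\vec y$, and fresh $z,e,g$. Let $\Psi$ consist of the variables $\vec x,\vec y,z$ and the formula $e\vee\varphi\vee\hat z$. Define
\[
\omega=\tot(\vec x)\wedge\hat z\wedge\bigwedge_{y\in\vec y}\hat y,\qquad
\chi=\omega\vee\tot(X),\qquad
\Gamma=\Big\{\chi\vee\bigvee_{\psi\in\Psi}\hat\psi\Big\},\qquad
\tau=\bigwedge_{\psi\in\Psi}\circ\psi.
\]
The valuation $v_\N[z\mapsto\B]$ is a countermodel, so this is an abduction problem. The term $\tau$ is true iff $\vec x,\vec y,z$ are classical and either $e$ is classical or $\varphi$ is true. It is a solution, and it is proper because $g$ may be $\N$.

Suppose that the quantified formula is true, and let $S\supseteq\sem\tau\cap\sem\Gamma$ be safe and definable. Then $S$ contains all $\N$-free members of $\sem\tau$. So it is a hull and contains all the $\B$-free members too. Assume that $v\in S\setminus\sem\tau$. Passing to $v^\partial$ if necessary, $v(\psi)=\B$ for some $\psi\in\Psi$. Thus $v$ satisfies $\Gamma$ and, by safety, $\chi$.
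\begin{itemize}
\item If $v\models\omega$, choose classical values for $\vec x$ below those of $v$, and classical values for $\vec y$ that make $\varphi$ true. With $z=\T$ and $e=g=\N$, this gives $s\in S$. Then $s[z\mapsto\B]$ is a countermodel between $s$ and $v$.
\item Otherwise $v$ is $\N$-free, so it is above some $c\in\C$. Then $v[g\mapsto\N]$ is a countermodel between $c[g\mapsto\N]\in S$ and $v$.
\end{itemize}
Both cases contradict safety. By Lemma~\ref{lem:min}(4), $\tau$ is minimal in both senses.

Now suppose that some assignment $\vec a$ to $\vec x$ has no extension satisfying $\varphi$. Let $w$ assign $\vec a$ to $\vec x$, $\B$ to $\vec y$ and $z$, and $\N$ to $e$ and $g$. No member of $\sem\tau$ is above $w$, as $w(z)=\B$. None is below $w$, as it would extend $\vec a$ and satisfy $\varphi$. So $\sem\tau\cup\{w,w^\partial\}$ is a hull. The valuation $w$ satisfies $\chi$ and $\Gamma$. The valuation $w^\partial$ does not satisfy $\Gamma$: it falsifies $\chi$, gives $\B$ to no variable in $\Psi$, and gives $e\vee\varphi\vee\hat z$ the value $\T$, since $\B\vee\N=\T$. By Lemma~\ref{lem:min}(3), $\tau$ is minimal in neither sense.
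\end{proof}

\subsection{Relevance of Hypotheses}
\begin{theorem}\label{thm:relevance}
Given an abduction problem and a flat literal $h$ over its variables, deciding whether $h$ is relevant for $\models_\BD$-minimal flat solutions is $\NExp$-complete. The same holds for theory-minimal flat solutions. Hardness holds already when $h$ is $\circ z$ for a variable $z$.
\end{theorem}

For membership, guess a non-empty $S\subseteq\sem h$. Check that $S=\cl(S)$, that $S$ gives a proper solution, and that it passes the appropriate test in Lemma~\ref{lem:min}(1,2). This takes time polynomial in $4^{|X|}$ and the size of the input.

The rest of the section proves hardness. In Theorem~\ref{thm:number}, safety forced the chosen edges of the cube to be disjoint. We now use subcubes of higher dimension, and make minimality force a choice of one subcube from each of exponentially many groups.

\paragraph{A Packing Problem}
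A \emph{dependency quantified Boolean formula} has the form
\[
\Phi=\forall x_1\ldots\forall x_n\,\exists y_1(D_1)\ldots\exists y_k(D_k)\,(C_{k+1}\wedge\dots\wedge C_\ell),
\]
where $D_j\subseteq\{x_1,\dots,x_n\}$ and the $C_j$ are clauses. It is true if there are Boolean functions $f_j$ of the variables $D_j$ such that setting each $y_j$ to $f_j$ satisfies the clauses for all values of $\vec x$. Deciding this is $\NExp$-complete \citep{PRA}; the matrix is put in clausal form by adding existential variables that depend on all of $\vec x$. We assume that $k\geq1$, that no clause contains complementary literals, and that $x_1$ occurs in no $D_j$ and no clause.

Let $Y$ consist of $\vec x$, $\vec y$, and fresh variables $r_1,\dots,r_{\ell+2}$, and let $X=Y\cup\{z,e\}$ with $z,e$ fresh. A \emph{request} is a valuation $w$ with $w(z)=\B$ and $w(e)=\N$ that has one of the following types.
\begin{center}
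\begin{tabular}{lll}
type&values on $\vec x,\vec y$&values on $r_1,\dots,r_{\ell+2}$\\\midrule
$0$&any classical values on $\vec x$; $\B$ on $\vec y$&$\N\cdots\N$\\
$1\leq j\leq k$&any classical values on $D_j$; $\B$ on $y_j$; $\N$ elsewhere&$\F^{j-1}\,\T\,\N\,\B^{\ell+1-j}$\\
$k<j\leq\ell$&the classical values falsifying $C_j$ on its variables; $\N$ elsewhere&$\F^{j-1}\,\T\,\N\,\B^{\ell+1-j}$
\end{tabular}
\end{center}
Every request gives $\B$ to some variable of $Y$. Let $N_j\subseteq Y$ be the set of variables of $Y$ that are $\N$ in the requests of type $j$. These sets are pairwise incomparable. Indeed, for distinct $i,j\geq1$, we have $r_1\in N_0\setminus N_j$, $x_1\in N_j\setminus N_0$, and $r_{j+1}\in N_j\setminus N_i$.

An \emph{answer} to a request is obtained by setting $z$ to $\T$ and replacing every other $\B$ with a classical value. A \emph{packing} chooses one answer to each request so that the answers to distinct requests clash.

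\begin{lemma}\label{lem:packing}
$\Phi$ is true iff there is a packing.
\end{lemma}
\begin{proof}
Answers to distinct requests of the same type always clash. Answers of types $1\leq i<j$ clash on $r_i$. So only type $0$ against the other types matters.

Given functions $f_j$ witnessing $\Phi$, answer each request of type $0$ by giving every $y_j$ the value of $f_j$. Answer each request of type $1\leq j\leq k$ by giving $y_j$ the \emph{opposite} of the value of $f_j$. Resolve the remaining values $\B$ arbitrarily. An answer of type $0$ then clashes with an answer of type $j\leq k$ on $D_j$ or on $y_j$. It clashes with an answer of type $j>k$ because it satisfies $C_j$.

Conversely, take a packing. Let $f_j(\vec a)$ be the opposite of the value of $y_j$ in the answer to the request of type $j$ with values $\vec a$ on $D_j$. Let $s$ be a chosen answer of type $0$. It can clash with the chosen answer of type $j\leq k$ that agrees with it on $D_j$ only on $y_j$. So $s(y_j)$ is the value of $f_j$. As $s$ also clashes with the answer of each type $j>k$, it satisfies all the clauses.
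\end{proof}

\paragraph{The Abduction Problem}
Let $\omega\in\LBD$ be true exactly above the requests. It is a disjunction with one disjunct per type. The disjunct has a conjunct $p$, $\neg p$, or $\hat p$ for each variable $p$ with prescribed value $\T$, $\F$, or $\B$, and $p\vee\neg p$ for each variable with an arbitrary classical value. Put
\begin{align*}
\gamma&=\glut(Y),&
\mu&=\bigvee_{j=0}^{\ell}\Big(\tot(Y\setminus N_j)\wedge\bigvee_{p\in N_j}(p\vee\neg p)\Big),\\
\chi&=\omega\vee\big(\mu\wedge(\gamma\vee e\vee\neg e)\big),&
\Gamma&=\big\{\chi\vee\hat z\vee(z\wedge\gamma)\vee(\neg z\wedge(\gamma\vee\hat e))\big\}.
\end{align*}
These formulas can be built in polynomial time. The formula $\mu$ is true iff the variables of $Y$ with value $\N$ form a \emph{proper} subset of some $N_j$. Since the $N_j$ are incomparable, $\mu$ is true at no valuation below a request. The countermodels are as follows.
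\begin{center}
\begin{tabular}{cl}
$b(z)$&$b$ is a countermodel iff\\\midrule
$\N$&never\\
$\T$&$b\not\models\mu$ and $b\models\gamma$\\
$\F$&$b\not\models\mu$ and $b\models\gamma\vee\hat e$\\
$\B$&$b\not\models\chi$
\end{tabular}
\end{center}
In particular, $v_\N[z\mapsto\B]$ is a countermodel. A valuation with no $\N$ on $Y\cup\{e\}$ satisfies $\chi$ and $\Gamma$. Every countermodel takes the value $\B$. Hence \emph{every countermodel is mixed}.

Theorem~\ref{thm:relevance} follows from Lemma~\ref{lem:packing} and the next two lemmas.

\begin{lemma}\label{lem:complete}
If there is a packing, then for each notion of minimality, some minimal flat solution entails $\circ z$.
\end{lemma}
\begin{proof}
Call $s$ a \emph{helper} if it is $\B$-free, $s(z)=\F$, $s(e)=\N$, and $s\models\mu$. Let $G$ consist of the chosen answers, all helpers, and $\C$. Its members are $\B$-free and give $z$ a classical value.

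We first show that $\hull G$ is safe. Suppose that $b$ is a countermodel with $s\sq b\sq t^\partial$ for some $s,t\in G$. Then $s(z)=b(z)=t(z)$ is classical, so $b\not\models\mu$. Hence $s\not\models\mu$, and $s$ is an answer, say of type $j$. Therefore $b(z)=\T$ and $b\models\gamma$. It follows that $t$ is neither a helper nor classical. So $t$ is a chosen answer that does not clash with $s$, i.e., $t=s$. Now $b$ is non-classical within $Y$ only on $N_j$, and one of these values is $\B$. Thus $b\models\mu$, a contradiction.

The members of $\C$ satisfy $\Gamma$, and answers falsify $\chi$. So $\hull G$ gives a proper solution. By finiteness, for either notion there is a minimal solution whose set $S$ of models includes $\hull G\cap\sem\Gamma$. The members of $G^\partial$ are $\N$-free, so they satisfy $\Gamma$ and belong to $S$. As $\C\subseteq G^\partial$, the set $S$ is a hull, and $G\subseteq S$.

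Suppose that some $v\in S$ gives $z$ a non-classical value. Passing to $v^\partial$ if necessary, $v(z)=\B$. By safety, $v\models\chi$, so $v\models\omega$ or $v\models\mu$. In the first case, $v$ is above a request and hence above its chosen answer. In the second, $v$ is above the helper obtained by setting $z$ to $\F$, $e$ to $\N$, and each $\B$ in $Y$ to $\T$. Either way, there is $s\in S$ below $v$ with $s(e)=\N$ and no $\B$ in $Y$. Then $s[z\mapsto\B]$ falsifies $\chi$, so it is a countermodel between $s$ and $v$. This contradicts safety.
\end{proof}

\begin{lemma}\label{lem:sound}
If a flat solution that is minimal in either sense entails $\circ z$, then there is a packing.
\end{lemma}
\begin{proof}
Let $S$ be its set of models. By Lemma~\ref{lem:min}(3),
\begin{equation}\tag{$*$}
\text{no safe definable superset of $S$ contains a model of $\Gamma$ outside $S$.}
\end{equation}

\noindent
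\emph{Step 1: $S$ meets $\C$.}
Suppose not, and let $b$ be a countermodel in $\cl(S\cup\{v_\B\})$. As $b$ is mixed, (iii) gives $b\in S$ or $b^\partial\in S$. So $b$ satisfies (ii) and (iii) for $S$. It also satisfies (i), since adding $v_\B$ does not change the meet. Thus $b\in S$, which is impossible. So $\cl(S\cup\{v_\B\})$ is safe. This contradicts $(*)$, as $v_\B\in\sem\Gamma\setminus S$.

\smallskip\noindent
\emph{Step 2: $S$ is a hull.}
By Step 1, (iii) is vacuous, and $S=\{w\in\hull S\mid m_S\sq w\}$. Let $m=m_S[z\mapsto\N]$, and consider the definable set
\[
S'=\{w\in\hull S\mid m\sq w\}\supseteq S.
\]
Let $w\in S'$ lie between $a,a'\in S\cup S^\partial\cup\C$. Both give $z$ a classical value, which must be $w(z)$. If both are in $\C$, so is $w$. Otherwise $w(z)=s(z)$ for some $s\in S$, so $m_S\sq w$ and $w\in S$. Hence $S'\subseteq S\cup\C$, and $S'$ is safe.

Suppose that $m\neq v_\N$. Let $u=v_\B[z\mapsto\N]$, which satisfies $\chi$ and $\Gamma$ and is not in $S$. The set
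\[
S''=\{w\in\hull{S\cup\{u\}}\mid m\sq w\}
\]
is definable and includes $S\cup\{u\}$. By $(*)$, it contains a countermodel $b$, say with $a\sq b\sq a'$ and $a,a'\in S\cup S^\partial\cup\C\cup\{u,u^\partial\}$. We have $a'\neq u$ because $b(z)\neq\N$. We have $a'\neq u^\partial$ because $m$, and hence $b$, is not $\N$ at some variable other than $z$. So $a'(z)$ is classical, which gives $a\neq u^\partial$. Finally, $a\neq u$ because $b\not\models\chi$. Thus $b\in S'$, a contradiction.

Therefore $m=v_\N$ and $\C\subseteq S'$. As $\C\subseteq\sem\Gamma$, $(*)$ gives $\C\subseteq S$. So $S$ is a hull.

\smallskip\noindent
\emph{Step 3: $S$ contains an answer to every request $w$.}
No member of $S$ is above $w$, as $w(z)=\B$. If none were below $w$, then $S\cup\{w,w^\partial\}$ would be a hull by Corollary~\ref{cor:hull}(2). It would be safe, since $w\models\chi$ and $w^\partial(z)=\N$. As $w\in\sem\Gamma\setminus S$, this would contradict $(*)$.

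So take $s\in S$ below $w$. Then $s\not\models\mu$, $s(e)=\N$, and $s(z)$ is classical. As $s$ is not a countermodel, $s\not\models\gamma$, and so $s$ is $\B$-free. Consequently, $s[e\mapsto\B]$ lies between $s$ and $s^\partial$ and belongs to $S$. It would be a countermodel if $s(z)=\F$. Hence $s(z)=\T$, and $s$ is below some answer to $w$. That answer is below a classical valuation, so it belongs to $S$ by convexity.

\smallskip\noindent
\emph{Step 4: these answers form a packing.}
Choose one answer in $S$ to each request. Suppose that the answers $s$ and $t$ to distinct requests do not clash. Their types $i$ and $j$ must differ, so there is $p\in N_j\setminus N_i$. The valuation $b=s[p\mapsto\B]$ lies between $s$ and $t^\partial$, so it belongs to $S$. But $b(z)=\T$ and $b\models\gamma$. Moreover, the variables of $Y$ with value $\N$ in $b$ are exactly those of $N_i$, so $b\not\models\mu$. Thus $b$ is a countermodel, a contradiction.
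\end{proof}

The reduction also works if solutions may contain only flat literals $\circ\phi$. Their sets of models are then hulls from the start, so Steps 1 and 2 are unnecessary, and the remaining arguments use only hulls.

\section{Nested Terms}\label{sec:nested}
The lower bounds above come from the convexity of $\sem{\circ\phi}$ for $\phi\in\LBD$. A second level of $\circ$ removes this constraint. In this section, the class of terms consists of all terms, or of all terms of depth at most $d$ for a fixed $d\geq2$.

\begin{theorem}\label{thm:nested}
Let $\langle\Gamma,\chi\rangle$ have size $s$ and $n$ variables.
\begin{enumerate}
\item There is a family of at most $4^n$ terms of depth $2$ and size $O(ns)$ such that every $\models_\BD$-minimal solution is equivalent to one of them. Every theory-minimal solution is equivalent to one of them modulo $\Gamma$.
\item For both notions of minimality, recognising minimal solutions is in $\Pi^\Pp_2$, and relevance is in $\Sigma^\Pp_3$.
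\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda$ be one of the $4^n$ conjunctions of propositional literals over $X=\{p_1,\dots,p_n\}$. Put $\gamma_\lambda=\lambda\wedge\bigwedge\Gamma$, and let $K_\lambda=\sem{\gamma_\lambda}\setminus\sem\chi$ be the set of countermodels satisfying $\lambda$. Define
\begin{align*}
\theta_p&=\big({\circ}(p\wedge\gamma_\lambda)\vee{\bullet}(p\wedge\chi)\big)\wedge\big({\bullet}(p\vee\gamma_\lambda)\vee{\circ}(p\vee\chi)\big),\\
\delta_\lambda&=\bigwedge_{p\in X}{\circ}(p\vee\theta_p),\qquad
\nu={\bullet}\bigvee_{i=1}^n\Big(p_i\wedge\bullet p_i\wedge\bigwedge_{j<i}\circ p_j\Big).
\end{align*}
Suppose that $v(p)=\B$. By the truth tables, $\bullet(p\wedge\phi)$ is true at $v$ iff $v\models\phi$, and $\circ(p\vee\phi)$ is true at $v$ iff $v^\partial\models\phi$. So $\theta_p$, which only takes classical values, is true at $v$ iff $v,v^\partial\notin K_\lambda$. The same is then the case for $\circ(p\vee\theta_p)$. By conflation, this equivalence also holds when $v(p)=\N$. When $v(p)$ is classical, the literal is true. Therefore
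\[
\sem{\delta_\lambda}=\C\cup\{v\mid v,v^\partial\notin K_\lambda\}.
\]
The disjunction in $\nu$ takes the first non-classical value of $v$, or $\F$ if there is none. So $\sem\nu$ is the complement of $\C$.

Call $\lambda\wedge\delta_\lambda$ and $\lambda\wedge\delta_\lambda\wedge\nu$ \emph{candidates}. They have depth $2$ and size $O(ns)$. Let $\tau_\lambda$ be the first if $K_\lambda\cap\C=\varnothing$, and the second otherwise. Then $\sem{\tau_\lambda}$ is safe.

Write an arbitrary proper solution $\tau$ as $\lambda\wedge\delta$, where $\delta$ collects its non-propositional literals. The set $\sem\delta$ is disjoint from $K_\lambda$ and closed under $\partial$. It includes $\C$ or is disjoint from it, since all formulas have classical values on $\C$. Hence $\tau\models_\BD\tau_\lambda$, and $\tau_\lambda$ is a proper solution too. Statement 1 follows.

It also follows that if some proper solution improves on $\tau$ in either sense, then some candidate does. Whether a given candidate is such an improvement is decidable with an $\NP$ oracle. So recognition is in $\Pi^\Pp_2$. Finally, if $h$ is a conjunct of a minimal solution $\tau=\lambda\wedge\delta$, then $\tau_\lambda\wedge h$ is a proper solution entailed by $\tau$, and is therefore minimal as well. To decide relevance, we guess a candidate $\kappa$ and test whether $\kappa\wedge h$ is a minimal solution. This places relevance in $\Sigma^\Pp_3$.
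\end{proof}

\section{Discussion and Future Work}\label{sec:conclusion}
The cost of non-atomic reliability hypotheses is not monotone in their depth. With atomic terms, and with terms of depth at least two, minimal solutions can be written in polynomial size and relevance lies in the polynomial hierarchy. With flat terms, which lie between the two and are much easier to read than nested ones, $\models_\BD$-minimal solutions can all be exponentially long and relevance is $\NExp$-complete. In particular, flat relevance has no polynomial-time reduction to classical relevance unless $\NExp$ is contained in the polynomial hierarchy.

Our lower bounds concern the setting in which all flat literals are available. If the hypotheses are listed in the input, a solution is a subset of the list, and guessing and checking places relevance in $\Sigma^\Pp_3$.

Three questions remain. First, we have not shown that the complexity bounds in Theorem~\ref{thm:nested} are tight. Second, Theorem~\ref{thm:size} is proved only for $\models_\BD$-minimality, and we do not know whether every problem has a theory-minimal flat solution of polynomial size. Third, our reductions use formulas with alternating conjunctions and disjunctions. It would be useful to know which lower bounds survive when the theory is clausal and the observation is a single variable.

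\begin{thebibliography}{99}
\bibitem[Belnap(1977)]{Belnap}
Belnap, N. 1977. A useful four-valued logic. In \emph{Modern Uses of Multiple-Valued Logic}. Reidel.

\bibitem[Bienvenu et~al.(2024)]{BIK}
Bienvenu, M.; Inoue, K.; and Kozhemiachenko, D. 2024. Abductive reasoning in a paraconsistent framework. In \emph{Proceedings of KR 2024}. Extended version: arXiv:2408.07287.

\bibitem[Dunn(1976)]{Dunn}
Dunn, J.~M. 1976. Intuitive semantics for first-degree entailments and `coupled trees'. \emph{Philosophical Studies} 29(3):149--168.

\bibitem[Eiter and Gottlob(1995)]{EG}
Eiter, T., and Gottlob, G. 1995. The complexity of logic-based abduction. \emph{Journal of the ACM} 42(1):3--42.

\bibitem[Ikenmeyer et~al.(2019)]{Hazard}
Ikenmeyer, C.; Komarath, B.; Lenzen, C.; Lysikov, V.; Mokhov, A.; and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. \emph{Journal of the ACM} 66(4).

\bibitem[Inoue and Kozhemiachenko(2025)]{IK}
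Inoue, K., and Kozhemiachenko, D. 2025. Complexity of abduction in \L{}ukasiewicz logic. arXiv:2507.13847.

\bibitem[Koopmann(2021)]{Koopmann}
Koopmann, P. 2021. Signature-based abduction with fresh individuals and complex concepts for description logics. In \emph{Proceedings of IJCAI 2021}. Extended version: arXiv:2105.00274.

\bibitem[Peterson et~al.(2001)]{PRA}
Peterson, G.; Reif, J.; and Azhar, S. 2001. Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Computers \& Mathematics with Applications} 41(7--8):957--992.

\bibitem[P\v{r}enosil(2021)]{Prenosil}
P\v{r}enosil, A. 2021. De Morgan clones and four-valued logics. \emph{Algebra Universalis} 82. arXiv:2111.09830.

\bibitem[Raz and Wigderson(1992)]{RW}
Raz, R., and Wigderson, A. 1992. Monotone circuits for matching require linear depth. \emph{Journal of the ACM} 39(3):736--744.
\end{thebibliography}
\end{document}
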